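# Convergence Rates without Global Minimization: Optimal Non-convex Regularization Terms for Compact Injective Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a compact, injective linear operator on a reflexive Banach space, a concave rate function, and an arbitrary reconstruction method. We construct a Lipschitz continuous regularization term, independent of the noise level $\delta$, such that for $\alpha\sim\delta$ *all critical points* of the Tikhonov functional converge with the given rate at every solution at which the method does. The constants may depend on the solution. On Hilbert spaces, subgradient descent from any initial point reaches this rate within $\delta^{-2}$ steps.

We also prove two limitations, valid for every such operator on an infinite-dimensional Hilbert space. On sets that admit the linear rate, the best exponent that weakly convex terms can guarantee with an a priori parameter choice is exactly $2/3$. Moreover, for Lipschitz terms and parameter choices of power type, the critical points cannot in general match two rates simultaneously.

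AMS classification scheme numbers: 65J20; 47A52, 49J52

Keywords: Tikhonov regularization, non-convex regularization, critical points, convergence rates, abstract convexity, weak convexity.

## 1. Introduction

Tikhonov regularization approximates the solution $x^\dagger$ of an ill-posed linear equation from data satisfying $\|Fx^\dagger-y^\delta\|\le\delta$ by minimizing
$$\mathcal T_\alpha(x,y^\delta):=\|Fx-y^\delta\|^2+\alpha\mathcal R(x).$$
For quadratic $\mathcal R$ on Hilbert spaces, range conditions yield rates up to the saturation order $\delta^{2/3}$, and converse results identify the solutions for which a given rate holds [6, 12]. For convex $\mathcal R$, errors are measured by Bregman distances [3], and range conditions become variational inequalities [11]. Grasmair [10] used abstract convexity to carry this theory over to non-convex terms. Later, Flemming [7] showed that some variational inequality holds under very general assumptions, although without control of the resulting rate.

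These results concern global minimizers. If $\mathcal R$ is not convex, a descent method can only be expected to find a critical point, and that point may be useless. For the $\ell^q$ penalty with $q<1$, for instance, the origin is a local minimizer for all data.

Obmann and Haltmeier [16, 17] have therefore developed a theory of stability, convergence and Bregman rates for critical points. Weakly convex terms, which can be learned from data [9], are treated in [20]. In finite dimensions, Loh and Wainwright [14] bound the error of all stationary points for certain weakly convex sparsity penalties under restricted strong convexity. These works analyze given classes of regularization terms. They leave open how much accuracy one has to give up, compared with an arbitrary reconstruction method, if every critical point is required to be a good approximation.

We show that, for compact injective operators and any one concave rate, the order of convergence is not affected at all. The main result, Theorem 3.5 with Corollary 3.6, reads as follows:

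> If some method converges with the rate $\varphi(\delta)$ at every point of a set $M$, then there is one Lipschitz continuous term $\mathcal R$ for which, with $\alpha\sim\delta$, all critical points of $\mathcal T_\alpha(\cdot,y^\delta)$ converge with the rate $\varphi(\delta)$ at every point of $M$.

No structure is required of $M$ or of the method, and the constants in the rate need not be bounded on $M$. For a set with a uniform stability estimate, it is well known that global minimization gives optimal accuracy [2, 15]. Here the penalty is fixed for all noise levels and all sizes of the constants, and no global minimization is needed. Only the rate is matched: exact reproduction of a method by one penalty can fail already for two noise levels [13].

The proof follows the approach of [10] with a different family of supporting functions. In [10, Section 4], the concave part of these functions is a quadratic form dominated by a multiple of $\|F\cdot\|^2$. We use the first power $\|F\cdot\|$. Sections 2 and 3 show that the resulting class is small enough for variational inequalities to control all critical points, and large enough to realize every attainable rate. Section 4 treats subgradient descent.

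Sections 5 and 6 show that two natural improvements are impossible on infinite-dimensional Hilbert spaces. If the non-convexity of $\mathcal R$ is of order $p\in(1,2]$ and the parameter is chosen a priori, the linear rate deteriorates in the worst case to exactly the exponent $2/(p+1)$. Moreover, under mild assumptions on $\mathcal R$ and $\alpha$, the main result does not extend from one rate to two.

## 2. Abstract Convexity and Critical Points

Throughout, $X$ is a real reflexive Banach space, $Y$ is a real Banach space, and $F\colon X\to Y$ is linear, compact and injective. Then $\operatorname{Ran}F^*$ is dense in $X^*$. Since $F^*$ is compact, $X^*$ and $X$ are separable.

We call $\mathcal R\colon X\to[0,\infty)$ *admissible* if it is sequentially weakly lower semi-continuous and has bounded sublevel sets. In this case $\mathcal T_\alpha(\cdot,y)$ has a minimizer for all $\alpha>0$ and $y\in Y$.

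**Definition 2.1** For $\mu\ge0$, let $W_\mu$ be the family of functions
$$w(x)=c+\langle\xi,x\rangle-\mu\|Fx-y\|,\qquad c\in\mathbb R,\ \xi\in X^*,\ y\in Y.$$
As in [10], we call $\mathcal R$ *$W_\mu$-convex* if it is a pointwise supremum of members of $W_\mu$.

**Example 2.2** Let $\mathcal R(x)=\mathcal C(x,Fx)$, where $\mathcal C\colon X\times Y\to\mathbb R$ is convex and continuous in its first argument and $\mu$-Lipschitz in its second. If $\xi$ is a subgradient of $\mathcal C(\cdot,Fx_0)$ at $x_0$, then
$$\mathcal R(x)\ge\mathcal R(x_0)+\langle\xi,x-x_0\rangle-\mu\|F(x-x_0)\|\qquad\text{for all }x.$$
Thus $\mathcal R$ is $W_\mu$-convex. Because $F$ is compact, this inequality also shows that $\mathcal R$ is sequentially weakly lower semi-continuous.

**Definition 2.3** For a locally Lipschitz function $G$, let
$$G^\circ(x;h):=\limsup_{x'\to x,\ t\downarrow0}\frac{G(x'+th)-G(x')}{t}$$
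and $\partial G(x):=\{\xi\in X^*:\langle\xi,\cdot\rangle\le G^\circ(x;\cdot)\}$. We call $x$ a *critical point* of $G$ if $0\in\partial G(x)$.

This is Clarke's notion [4]. It includes local minimizers, local maximizers, and all points at which the derivative exists and vanishes.

We say that $G$ has *convexity defect* $\kappa\colon X\to[0,\infty)$ if
$$G((1-t)x+tz)\le(1-t)G(x)+tG(z)+t(1-t)\kappa(z-x)\tag{1}$$
for all $x,z\in X$ and $0<t<1$. Let such a $G$ be locally Lipschitz. Applying (1) to $x'$ and $x'+z-x$ and passing to the limit, we obtain
$$G^\circ(x;z-x)\le G(z)-G(x)+\kappa(z-x).\tag{2}$$

**Lemma 2.4** *Let $\mathcal R$ be locally Lipschitz and $W_\mu$-convex. Then $\mathcal R$ has convexity defect $2\mu\|F\cdot\|$. If $\|Fx^\dagger-y^\delta\|\le\delta$ and $x$ is a critical point of $\mathcal T_\alpha(\cdot,y^\delta)$, then $r:=\|F(x-x^\dagger)\|$ satisfies*
$$\tfrac12r^2+\alpha\big(\mathcal R(x)-\mathcal R(x^\dagger)\big)\le2\delta^2+2\alpha\mu r.\tag{3}$$

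Proof: With $x_t=(1-t)x+tz$, the triangle inequality gives
$$(1-t)\|Fx-y\|+t\|Fz-y\|\le\|Fx_t-y\|+2t(1-t)\|F(z-x)\|.$$
Hence the members of $W_\mu$ have the stated defect, and (1) is preserved under suprema. Consequently $\mathcal T_\alpha(\cdot,y^\delta)$ has defect $2\alpha\mu\|F\cdot\|$. At a critical point, (2) yields
$$\mathcal T_\alpha(x,y^\delta)\le\mathcal T_\alpha(x^\dagger,y^\delta)+2\alpha\mu r.$$
Since $\|Fx-y^\delta\|^2\ge r^2/2-\delta^2$, this implies (3). □

## 3. Convergence Rates for Critical Points

**Definition 3.1** A *rate function* is a concave, continuous, strictly increasing function $\varphi\colon[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$.

A *method* $\mathcal A$ assigns to every $y\in Y$ and $\delta>0$ a non-empty set $\mathcal A(y,\delta)\subset X$. Its error is
$$\operatorname{err}(x,\delta):=\sup\{\|\hat x-x\|:\ \|Fx-y\|\le\delta,\ \hat x\in\mathcal A(y,\delta)\}.$$
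The method *has the rate $\varphi$ on $M$* if $\operatorname{err}(x,\delta)=O(\varphi(\delta))$ as $\delta\to0$ for every $x\in M$. The constants may depend on $x$.

For an admissible, locally Lipschitz $\mathcal R$ and a parameter choice $\alpha(\delta)$, the *critical point method* returns the set of all critical points of $\mathcal T_{\alpha(\delta)}(\cdot,y)$.

A set $K$ is *$\varphi$-stable* if $\|x-z\|\le\varphi(\|F(x-z)\|)$ for all $x,z\in K$. It is *Lipschitz stable* if $\varphi$ can be taken linear.

Every rate function satisfies $\varphi(Bt)\le B\varphi(t)$ for $B\ge1$, and $t=O(\varphi(t))$ as $t\to0$.

We first transfer the argument of [10, Theorem 3.3] to critical points. The functional $E$ below may, for instance, be a multiple of a generalized Bregman distance.

**Proposition 3.2** *Let $\mathcal R$ be locally Lipschitz and $W_\mu$-convex. Let $E\colon X\to[0,\infty)$ and a rate function $\Phi$ satisfy*
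$$E(x)\le\mathcal R(x)-\mathcal R(x^\dagger)+\Phi(\|F(x-x^\dagger)\|)\qquad\text{for all }x\in X.$$
*If $\|Fx^\dagger-y^\delta\|\le\delta$, then every critical point $x$ of $\mathcal T_\alpha(\cdot,y^\delta)$ satisfies*
$$E(x)\le\frac{2\delta^2}{\alpha}+\Phi(\delta)+\frac\alpha2\Big(2\mu+\frac{\Phi(\delta)}{\delta}\Big)^2.$$
*In particular, $E(x)=O(\Phi(\delta))$ for $\alpha\sim\delta^2/\Phi(\delta)$.*

Proof: We have $\Phi(r)\le\Phi(\delta)(1+r/\delta)$. Thus (3) gives
$$\alpha E(x)\le2\delta^2+\alpha\Phi(\delta)+\alpha\big(2\mu+\Phi(\delta)/\delta\big)r-r^2/2.$$
It remains to maximize over $r$. □

The next lemma uses the two-point argument of optimal recovery [15].

**Lemma 3.3** *Assume that a method has the rate $\varphi$ on $M\neq\emptyset$. Then $M$ is contained in the union of non-empty compact sets $K_1\subset K_2\subset\cdots$ such that $K_n$ is $L_n\varphi$-stable for some $L_n\ge1$.*

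Proof: Let $M_n$ be the set of all $x\in M$ with $\|x\|\le n$ and $\operatorname{err}(x,\delta)\le n\varphi(\delta)$ for all $\delta\le1/n$. These sets increase to $M$.

Take distinct $x,z\in M_n$ and put $r=\|F(x-z)\|>0$. If $r\le1/n$, comparison with an element of $\mathcal A(Fx,r)$ gives $\|x-z\|\le2n\varphi(r)$. Otherwise $\|x-z\|\le2n\le2n\varphi(r)/\varphi(1/n)$. Hence $M_n$ is $L_n\varphi$-stable for some $L_n\ge1$.

Since $F(M_n)$ is totally bounded, so is $M_n$. The closures of the non-empty sets $M_n$ have the required properties. □

We will build one penalty for each $K_n$ and add them. The difficulty is that, at a point of $K_n$, the penalties belonging to smaller sets have slopes that need not satisfy any range condition. We remove this difficulty by renorming $X$. The device of slowly decreasing weights comes from the construction of polyhedral norms (see [8]).

Fix seminorms $\nu_1\le\nu_2\le\cdots$ that converge pointwise to $\|\cdot\|$ and are each bounded by a multiple of $\|F\cdot\|$. By density of $\operatorname{Ran}F^*$, one possible choice is
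$$\nu_j(v)=\sup\{\langle F^*\omega,v\rangle:\ \|\omega\|\le j,\ \|F^*\omega\|\le1\}.$$

**Lemma 3.4** *Let $D_1,D_2,\ldots\subset X$ be non-empty and compact. There are $\eta_j\in(0,2]$ such that*
$$|v|:=\tfrac13\sup_j(1+\eta_j)\nu_j(v),\qquad q_J(v):=\tfrac13\max_{j\le J}(1+\eta_j)\nu_j(v)$$
*have the following properties. First, $\|v\|/3\le|v|\le\|v\|$. Second, for every $m$ and every compact $B\subset D_m\setminus\{0\}$ there is $J$ such that $|\cdot|=q_J$ on a neighbourhood of $B$. In particular, there is $c_B$ with*
$$|v+h|\ge|v|-c_B\|Fh\|\qquad\text{for all }v\in B,\ h\in X.\tag{4}$$

Proof: By Dini's theorem, $\tau_{j,m}:=\max_{v\in D_m}(\|v\|-\nu_j(v))$ tends to zero as $j\to\infty$. Define
$$\eta_j:=\frac1j+\sum_{m\ge1}2^{-m}\min\{1,\sqrt{\tau_{j,m}}\}.$$
Then $\eta_j\to0$, and $\tau_{j,m}/\eta_j\to0$ for each $m$. The bounds on $|\cdot|$ are immediate.

Let $\varepsilon:=\min_{v\in B}\|v\|>0$ and choose $j$ with $\tau_{j,m}\le\eta_j\varepsilon/6$. For $v\in B$ we have
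$$(1+\eta_j)\nu_j(v)\ge(1+\eta_j)\|v\|-3\tau_{j,m}\ge(1+\eta_j/2)\|v\|.$$
Thus $B$ lies in the open set where $(1+\eta_j)\nu_j>(1+\eta_j/4)\|\cdot\|$. Choose $J\ge j$ such that $\eta_i\le\eta_j/4$ for $i>J$. On that open set, the indices $i>J$ do not contribute to the supremum, so $|\cdot|=q_J$ there.

Finally, $|v+h|\ge q_J(v+h)\ge|v|-q_J(h)$ for $v\in B$, and $q_J$ is bounded by a multiple of $\|F\cdot\|$. □

**Theorem 3.5** *Let $K_1\subset K_2\subset\cdots$ be non-empty compact sets such that $K_n$ is $\varphi_n$-stable for a rate function $\varphi_n$. Let $\psi_n$ be the inverse of $t\mapsto\varphi_n(t)+t$. Then there is an admissible, $W_1$-convex term $\mathcal R$, Lipschitz with constant $2+\|F\|$, with the following properties.*

*(i) For every $n$ and $x^\dagger\in K_n$ there is $\gamma>0$ such that*
$$2^{-n}\psi_n\big(\|x-x^\dagger\|/3\big)\le\mathcal R(x)-\mathcal R(x^\dagger)+\gamma\|F(x-x^\dagger)\|\qquad\text{for all }x\in X.\tag{5}$$

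*(ii) For $\alpha\sim\delta$, the critical point method has the rate $\varphi_n$ on $K_n$ for every $n$.*

*(iii) For $\alpha\sim\delta$, the critical point method satisfies $\operatorname{err}(x^\dagger,\delta)\to0$ for every $x^\dagger\in X$.*

Proof: *Construction.* The functions $\psi_n$ are convex, increasing and 1-Lipschitz. Fix a dense sequence in $X$. Let $\hat K_n$ be the closed convex hull of $K_n$ and the first $n$ members of this sequence. This set is compact. Let $|\cdot|$ be the norm of Lemma 3.4 for $D_n=\hat K_n-\hat K_n$. Define
$$g_n(x,y):=\max\Big\{0,\ \max_{z\in K_n}\big[\psi_n(|x-z|)-\|y-Fz\|\big]\Big\},\qquad d_n(x):=\min_{z\in\hat K_n}|x-z|,$$
and
$$\mathcal R(x):=\sum_{n\ge1}2^{-n}\big(g_n(x,Fx)+d_n(x)\big).$$

For $x,z\in K_n$, stability gives $\psi_n(|x-z|)\le\|F(x-z)\|$. Hence $g_n(x,Fx)=d_n(x)=0$ on $K_n$.

The function $g_n(x,y)+d_n(x)$ is convex and 2-Lipschitz in $x$ and 1-Lipschitz in $y$. It vanishes at $(z,Fz)$ for $z\in K_1$. Therefore the series converges, and $\mathcal R$ has the stated Lipschitz constant and the form of Example 2.2 with $\mu=1$. Its sublevel sets are bounded because $\mathcal R\ge d_1/2$.

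*Proof of (i).* Let $x^\dagger\in K_n$ and $r=\|F(x-x^\dagger)\|$. All terms with index $i\ge n$ are non-negative and vanish at $x^\dagger$. Moreover, the choice $z=x^\dagger$ gives
$$g_n(x,Fx)\ge\psi_n(\|x-x^\dagger\|/3)-r.$$
It remains to show that each of the finitely many terms with $i<n$ is bounded below by its value at $x^\dagger$ minus a multiple of $r$.

For $g_i$ this is trivial if $x^\dagger\in K_i$. Otherwise $B=x^\dagger-K_i$ is a compact subset of $D_n\setminus\{0\}$. By (4), every $z\in K_i$ satisfies
$$\psi_i(|x-z|)-\|F(x-z)\|\ge\psi_i(|x^\dagger-z|)-\|F(x^\dagger-z)\|-(c_B+1)r.$$
Thus $g_i(x,Fx)\ge g_i(x^\dagger,Fx^\dagger)-(c_B+1)r$.

For $d_i$ the claim is trivial if $x^\dagger\in\hat K_i$. Otherwise (4) with $B=x^\dagger-\hat K_i$ gives $d_i(x)\ge d_i(x^\dagger)-c_Br$. Summation proves (5).

*Proof of (ii).* Apply Proposition 3.2 with $\Phi(r)=\gamma r$. All critical points satisfy $\psi_n(\|x-x^\dagger\|/3)\le C\delta$ for some $C\ge1$ independent of $\delta$ and $y^\delta$. Hence
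$$\|x-x^\dagger\|\le3C(\varphi_n(\delta)+\delta)=O(\varphi_n(\delta)).$$

*Proof of (iii).* We use the standard argument for Kadec norms (see [5]). Let $\delta_k\to0$, and let $x_k$ be critical points for data within $\delta_k$ of $Fx^\dagger$. From (3) we obtain $Fx_k\to Fx^\dagger$ and
$$\mathcal R(x_k)\le\mathcal R(x^\dagger)+2\delta_k^2/\alpha_k+2\alpha_k.$$
Thus $(x_k)$ is bounded, and it converges weakly to $x^\dagger$ because $F$ is injective.

Since $\mathcal R-2^{-n}d_n$ is sequentially weakly lower semi-continuous, it follows that $\limsup_kd_n(x_k)\le d_n(x^\dagger)$ for each $n$. The sets $\hat K_n$ are compact and $d_n(x^\dagger)\to0$. Therefore $(x_k)$ is totally bounded and converges in norm. □

**Corollary 3.6** *For a set $M\subset X$ and a rate function $\varphi$, the following are equivalent.*

*(a) Some method has the rate $\varphi$ on $M$.*

*(b) The set $M$ is contained in an increasing union of compact sets $K_n$, each stable with respect to a multiple of $\varphi$.*

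*(c) There is an admissible, Lipschitz continuous, $W_1$-convex term whose critical point method with $\alpha\sim\delta$ has the rate $\varphi$ on $M$.*

Proof: Lemma 3.3 shows that (a) implies (b), and Theorem 3.5 shows that (b) implies (c). The remaining implication is trivial. □

In particular, $M$ may be the set of all solutions at which a given method has the rate $\varphi$.

**Remark 3.7** Injectivity cannot be omitted. Let $F(t,h)=t$ on $\mathbb R^2$ and $M=\{(t,a(t)):t\in\mathbb Q\}$, where $a\colon\mathbb Q\to\{0,1\}$ takes both values on dense sets. Enumerate $M$ and return the first element that fits the data within $\delta$. At each point of $M$, this method is exact for small $\delta$.

Suppose that the Tikhonov minimizers for a continuous $\mathcal R$ exist and converge at all points of $M$. Passing to the limit shows that $a(t)$ minimizes $\mathcal R(t,\cdot)$ for rational $t$. By continuity, both $0$ and $1$ minimize $\mathcal R(t,\cdot)$ for every $t$. Then there are always Tikhonov minimizers with either second coordinate, which contradicts convergence.

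## 4. Subgradient Descent on Hilbert Spaces

From now on, $X$ and $Y$ are Hilbert spaces, and we normalize $\|F\|=1$. Subgradient descent for $\mathcal T_\delta(\cdot,y^\delta)$ with step size $1/2$ is the modified Landweber iteration
$$x_{k+1}=x_k-F^*(Fx_k-y^\delta)-\tfrac\delta2\xi_k,\qquad\xi_k\in\partial\mathcal R(x_k).\tag{6}$$
It requires neither a good initial guess nor early stopping.

**Theorem 4.1** *Let $\mathcal R$ be as in Theorem 3.5, let $x^\dagger\in K_n$, and let $x_0\in X$. There are $C,\delta_0>0$ such that, for $\delta\le\delta_0$ and $\|Fx^\dagger-y^\delta\|\le\delta$, every sequence (6) satisfies*
$$\|x_k-x^\dagger\|\le C\varphi_n(\delta)\qquad\text{for all }k\ge\delta^{-2}.$$

Proof: Write $\Delta_k=\|x_k-x^\dagger\|$, $r=\|F(x_k-x^\dagger)\|$ and $E_k=2^{-n}\psi_n(\Delta_k/3)$. Lemma 2.4, (2) and (5) give
$$\langle\xi_k,x_k-x^\dagger\rangle\ge\mathcal R(x_k)-\mathcal R(x^\dagger)-2r\ge E_k-(\gamma+2)r.$$
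Since $\|\xi_k\|\le3$, we also have $\|x_{k+1}-x_k\|\le r+3\delta$. Therefore
$$\begin{aligned}\Delta_{k+1}^2&\le\Delta_k^2-2r^2+2\delta r-\delta E_k+(\gamma+2)\delta r+(r+3\delta)^2\\&\le\Delta_k^2-\delta E_k+a\delta^2,\end{aligned}$$
where $a=9+(\gamma+10)^2/4$. Put $\theta=6\cdot2^na(\varphi_n(\delta)+\delta)$.

If $\Delta_k\ge\theta$, convexity of $\psi_n$ gives $E_k\ge2a\delta\Delta_k/\theta$. Hence $\Delta_{k+1}^2\le\Delta_k^2-a\delta^2\Delta_k/\theta$, and so
$$\Delta_{k+1}\le\Delta_k-a\delta^2/(2\theta).$$
If $\Delta_k\le\theta$, then $\Delta_{k+1}\le\theta+\sqrt a\,\delta\le2\theta$.

It follows that $\Delta_k\le2\theta$ for all $k\ge1+2\theta\Delta_0/(a\delta^2)$. This threshold is $o(\delta^{-2})$, because $\theta\to0$. □

## 5. Weakly Convex Regularization

In this section and the next, $X$ is infinite-dimensional. We denote the singular system of $F$ by $Fe_j=\sigma_ju_j$, where $1=\sigma_0\ge\sigma_1\ge\cdots$.

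For $1<p\le2$, a function is called *$p$-paraconvex* if it has convexity defect $\rho\|\cdot\|^p$ for some $\rho\ge0$ (cf. [19]). For $p=2$ this is weak convexity. That class contains all convex terms, all terms with a Lipschitz gradient, and the phase separation functional of [10, Example 4.4].

**Theorem 5.1** *Let $1<p\le2$.*

*(i) There is a set $M$ on which some method has the rate $\delta$ and which has the following property. Let $\mathcal R\colon X\to\mathbb R\cup\{\infty\}$ be proper, lower semi-continuous and $p$-paraconvex, let $\alpha(\delta)>0$ be any a priori choice, and let $\beta>2/(p+1)$. Then no method that returns only local minimizers of $\mathcal T_{\alpha(\delta)}(\cdot,y)$ with finite value has error $O(\delta^\beta)$ at all points of $M$. For locally Lipschitz $\mathcal R$, the same holds for methods that return only critical points.*

*(ii) If some method has the rate $\delta$ on a set $M$, then there is an admissible $p$-paraconvex term whose local minimizers, with $\alpha=\delta^{2/(p+1)}$, have the rate $\delta^{2/(p+1)}$ on $M$.*

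By Corollary 3.6, a $W_1$-convex term attains the linear rate on the set in (i). The proof requires two lemmas.

**Lemma 5.2** *Let $\varepsilon_0=1$ and $\varepsilon_l>0$. For $l\ge1$, let $A_l\subset X$ be finite sets that contain $0$ and at least one other element. Assume that*
$$\|a\|\le\varepsilon_{l-1}/8,\qquad\|F(a-a')\|\ge\varepsilon_l\qquad\text{for all distinct }a,a'\in A_l.$$
*Then $K:=\{\sum_la_l:a_l\in A_l\}$ is compact, and each of its elements has a unique representation. If all $A_l$ are $\varphi$-stable, then $K$ is $3\varphi$-stable.*

Proof: The assumptions imply $\varepsilon_l\le\varepsilon_{l-1}/8$. Hence every tail $\sum_{m>l}a_m$ has norm at most $\varepsilon_l/4$, and $K$ is a continuous image of the compact space $\prod_lA_l$.

If representations of $x$ and $x'$ first differ at level $l$, the tail bound gives
$$\|F(x-x')\|\ge\tfrac12\|F(a_l-a_l')\|,\qquad\|x-x'\|\le\tfrac32\|a_l-a_l'\|.$$
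These inequalities imply uniqueness and stability. □

We call $a_l$ the $l$-th *digit* of $x$. Points with finitely many non-zero digits are dense in $K$.

**Lemma 5.3** *Let a method have the rate $\varphi$ on a non-empty, relatively open subset $V_0$ of a compact set. Then there are $n\in\mathbb N$ and a non-empty, relatively open $V\subset V_0$ such that*
$$\|\hat x-x\|\le n\varphi(\delta)\quad\text{whenever }x\in V,\ \delta\le1/n,\ \|Fx-y\|<\delta,\ \hat x\in\mathcal A(y,\delta).\tag{7}$$

Proof: For fixed $n$, the points $x\in V_0$ with this property form a relatively closed set, because the condition on $y$ is strict. These sets cover $V_0$, and Baire's theorem applies. □

Proof of Theorem 5.1: Suppose that $\mathcal R$ has convexity defect $\kappa$. By (1), a local minimizer $x$ of $\mathcal T_\alpha(\cdot,y)$ with finite value satisfies
$$2\langle Fx-y,F(z-x)\rangle+\alpha\big(\mathcal R(z)-\mathcal R(x)+\kappa(z-x)\big)\ge0\qquad\text{for all }z.\tag{8}$$
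By (2), so does a critical point if $\mathcal R$ is locally Lipschitz.

*Proof of (i). Step 1: the set $M$.* Put $H_0=1$. Choose indices $j_l\ge1$ inductively such that
$$H_l:=\sigma_{j_l}^{2/(p-1)}\le(H_{l-1}/16)^l.$$
Let $N_l=\lfloor H_{l-1}/(16H_l)\rfloor$, let $\pi(i)\in\{0,1\}$ denote the parity of $i$, and define
$$A_l:=\{H_l(ie_0+\pi(i)e_{j_l}):0\le i\le N_l\}.$$
These sets are stable with respect to $t\mapsto2t$. Lemma 5.2 with $\varepsilon_l=H_l$ yields a compact, Lipschitz stable set $K$ containing $0$.

Compact subsets of $X$ are nowhere dense. We can therefore choose a dense sequence $(b_i)$ with $b_i\notin b_m+K-K$ for $m<i$. Let $M=\bigcup_i(b_i+K)$.

The translates $b_i+K$ are disjoint and compact, so the images of any two have positive distance. Every finite union of them is thus Lipschitz stable. By Corollary 3.6, some method has the rate $\delta$ on $M$.

Now suppose that a method whose outputs satisfy (8) with $\kappa=\rho\|\cdot\|^p$ has the rate $\delta^\beta$ on $M$. We may assume $2/(p+1)<\beta\le1$.

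*Step 2: an upper bound for $\alpha$.* The term $\mathcal R$ cannot be constant. Otherwise (8) would imply $F^*(Fx-y)=0$, and the data $Fx^\dagger+\delta u_j$ would produce the unbounded errors $\delta/\sigma_j$.

A function that is Hölder continuous with exponent $p>1$ is constant. Hence there are $x_0$ and $z\in\operatorname{Dom}\mathcal R$ with $\mathcal R(x_0)>\mathcal R(z)+\rho\|x_0-z\|^p$. By lower semi-continuity, there are $c>0$ and a bounded open set $U\ni x_0$ such that
$$\mathcal R(x)\ge\mathcal R(z)+\rho\|x-z\|^p+c\qquad\text{for }x\in U.$$
Inserting $z$ in (8), we see that every output $x\in U$ satisfies
$$\alpha\le C\|Fx-y\|.\tag{9}$$
Here and in Step 3, $C$ denotes constants that do not depend on $\delta$, $y$ or $l$.

*Step 3: contradiction.* Some translate $b_m+K$ meets $U$. Apply Lemma 5.3 to the intersection, and choose $b\in V$ such that $b-b_m$ has finitely many non-zero digits.

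For large $l$, abbreviate $H=H_l$, $N=N_l$ and $j=j_l$, and set
$$x_i=b+H(ie_0+\pi(i)e_j)\in V,\qquad y_i=F(b+iHe_0),\qquad0\le i\le N.$$
Let $\delta=2\sigma_jH=2H^{(p+1)/2}$, so that $\|Fx_i-y_i\|\le\delta/2$. Choose $\hat x_i\in\mathcal A(y_i,\delta)$. By (7),
$$\|\hat x_i-x_i\|\le h:=n\delta^\beta=2^\beta nH^{1+\vartheta},\qquad\vartheta:=\beta(p+1)/2-1>0.$$
For large $l$ we have $\delta\le h\le H/4$ and $\hat x_i\in U$. The residuals $v_i=y_i-F\hat x_i$ satisfy $\|v_i\|\le2h$. Thus (9) gives $\alpha(\delta)\le Ch$.

Add (8) for the pairs $(\hat x_i,\hat x_{i+1})$ and $(\hat x_{i+1},\hat x_i)$. This gives
$$\langle v_{i+1}-v_i,F(\hat x_{i+1}-\hat x_i)\rangle\ge-\alpha\rho\|\hat x_{i+1}-\hat x_i\|^p\ge-ChH^p.$$
Since $F(\hat x_{i+1}-\hat x_i)=Hu_0-(v_{i+1}-v_i)$, we obtain
$$\|v_{i+1}-v_i\|^2\le H\langle v_{i+1}-v_i,u_0\rangle+ChH^p.$$
On the other hand,
$$|\langle v_{i+1}-v_i,u_j\rangle|=\sigma_j|\langle\hat x_{i+1}-\hat x_i,e_j\rangle|\ge\sigma_j(H-2h)\ge\tfrac12H^{(p+1)/2}.$$
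Now average over $i=0,\ldots,N-1$. The terms involving $u_0$ telescope, and therefore
$$\tfrac14H^{p+1}\le4Hh/N+ChH^p.$$
Because $1/N\le32H/H_{l-1}$ and $H^2\le H^p$, this implies
$$H_{l-1}\le Ch/H\le CH_l^{\vartheta}\le C(H_{l-1}/16)^{l\vartheta}.$$
This is false for large $l$, which proves (i).

*Proof of (ii).* Take the sets $K_n$ of Lemma 3.3 for $\varphi(t)=t$. Add the point $0$ to each of them, enlarging $L_n$ if necessary, and put $K_0=\{0\}$. Let $P_j$ be the orthogonal projection onto $\operatorname{span}\{e_0,\ldots,e_j\}$. Apply Lemma 3.4 with $\nu_j=\|P_j\cdot\|$ and $D_n=K_n-K_n$. Define $S_0(x)=|x|^p$ and
$$S_n(x)=\max\Big\{0,\ \max_{z\in K_n}\Big[\Big(\frac{|x-z|}{2L_n}\Big)^p-\|F(x-z)\|^p\Big]\Big\},\qquad\mathcal R=\sum_{n\ge0}2^{-n}S_n.$$

For $x^\dagger,z\in K_n$ with $n\ge1$, stability gives
$$\frac{|x-z|}{2L_n}\le\|x-x^\dagger\|+\tfrac12\|F(x-z)\|.$$
We use this and the convexity of $t^p$ for an upper bound, and the choice $z=x^\dagger$ for a lower bound. With some $c_n>0$, we get
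$$c_n\|x-x^\dagger\|^p-\|F(x-x^\dagger)\|^p\le S_n(x)\le2\|x-x^\dagger\|^p\qquad(x^\dagger\in K_n).\tag{10}$$
This also holds for $n=0$.

In particular, $\mathcal R$ is finite. It is admissible, because $\mathcal R\ge S_0$ and each $S_n$ is non-negative and sequentially weakly lower semi-continuous. The derivative of $\|\cdot\|^p$ on $Y$ is Hölder continuous with exponent $p-1$. Hence $\mathcal R$ and its partial sums have convexity defect $\rho\|F\cdot\|^p$, with $\rho$ depending only on $p$.

Let $x^\dagger\in M$, and let $n$ be minimal with $x^\dagger\in K_n$. Write $\mathcal R_-=\sum_{i<n}2^{-i}S_i$ and $\mathcal R_+=\mathcal R-\mathcal R_-$. We claim that on a small closed ball $B$ around $x^\dagger$,
$$|\mathcal R_-(x)-\mathcal R_-(x')|\le C\|F^*F(x-x')\|.\tag{11}$$
This is trivial for $n=0$. Otherwise we can choose $B$ and $J$ such that, for $x\in B$ and $z\in K_{n-1}$, we have $|x-z|=q_J(x-z)$ and $\|F(x-z)\|$ is bounded away from zero. Now $q_J\le\sigma_J^{-2}\|F^*F\cdot\|$, and the derivative of $\|F(x-z)\|^p$ in direction $h$ is $p\|F(x-z)\|^{p-2}\langle x-z,F^*Fh\rangle$. This proves (11).

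Let $x_\alpha=x^\dagger+d$ minimize $\|F(x-x^\dagger)\|^2+\alpha\mathcal R_-(x)$ over $B$. For $\varepsilon>0$, put $h=-(F^*F+\varepsilon I)^{-1}d$. Then $x_\alpha+th\in B$ for $0\le t\le\varepsilon$. Minimality and (11) give
$$0\le2\langle d,F^*Fh\rangle+C\alpha\|F^*Fh\|.$$
As $\varepsilon\to0$, we have $F^*Fh\to-d$. Hence $\|d\|\le C\alpha$. For small $\alpha$, the point $x_\alpha$ is therefore interior to $B$ and satisfies (8) for the term $\mathcal R_-$ and the data $Fx^\dagger$.

Let $x$ be a local minimizer of $\mathcal T_\alpha(\cdot,y^\delta)$, and put $s=\|F(x-x_\alpha)\|$. Add (8) for $x$, tested with $x_\alpha$, to (8) for $x_\alpha$, tested with $x$. We obtain
$$2s^2+\alpha\mathcal R_+(x)\le2\delta s+\alpha\mathcal R_+(x_\alpha)+2\rho\alpha s^p.$$
By (10) and $\|d\|\le C\alpha$, there is $c>0$ with
$$s^2+c\alpha\|x-x^\dagger\|^p\le\delta^2+C\alpha^{p+1}+C\alpha s^p.$$
Distinguishing the cases $s\le\alpha$ and $s>\alpha$ shows that $\alpha s^p\le\alpha^{p+1}+\alpha^{p-1}s^2$. For small $\alpha$, the last term can be absorbed on the left. With $\delta^2=\alpha^{p+1}$ we conclude that $\|x-x^\dagger\|\le C\alpha$. □

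**Remark 5.4** Requiring unique minimizers does reduce the attainable order. Let $\mathcal R$ be admissible and assume that, for one $\alpha>0$, the minimizer $x(y)$ is unique for every $y\in Y$. Then $\mathcal R$ is weakly convex, by the classical argument for Chebyshev sets [1].

Indeed, define $g(Fx)=\|Fx\|^2+\alpha\mathcal R(x)$ and $g=\infty$ outside $\operatorname{Ran}F$. This function has compact sublevel sets. By compactness and uniqueness, $y\mapsto Fx(y)\in\partial g^*(2y)$ is continuous. A continuous convex function with a continuous selection of subgradients is differentiable [18]. Hence $\partial g^*(2y)=\{Fx(y)\}$, and $g^{**}=g$ wherever $g^{**}$ has a subgradient. By the Brøndsted–Rockafellar theorem [18], each point of $\operatorname{Dom}g^{**}$ is a limit of such points with converging values. Lower semi-continuity gives $g=g^{**}$, so $\mathcal R+\|F\cdot\|^2/\alpha$ is convex.

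Thus Theorem 5.1(i) applies to such terms with the exponent $2/3$. This exponent is attained, because for $p=2$ the Tikhonov functional constructed in (ii) is strictly convex for small $\alpha$.

## 6. Simultaneous Rates

Theorem 3.5 permits different rates on an increasing sequence of compact sets. Nevertheless, Corollary 3.6 does not extend to two rates.

**Theorem 6.1** *There are sets $M\subset K$ and a method that has the rate $\delta$ on $M$ and the rate $\sqrt\delta$ on $K$, such that the following holds. Let $\mathcal R$ be admissible and Lipschitz on bounded sets. Let $\alpha(\delta)>0$ be non-decreasing with $\alpha(\delta)=O(\delta^\vartheta)$ for some $\vartheta>0$. Then the critical point method does not have both of these rates.*

Proof: *Construction.* Put $\varepsilon_0=1$, $H_l=(\varepsilon_{l-1}/32)^{2l}$ and $\varepsilon_l=H_l^{3/2}$. Choose unit vectors $f_l\perp e_0$ with $\|Ff_l\|\le H_l$. Let $Z_l$ be a maximal subset of $\{z\perp e_0:\|z\|\le H_l^{3/4}\}$ whose images under $F$ have mutual distances at least $\varepsilon_l$. This set is finite.

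For the integers $i$ with $|i|H_l\le\varepsilon_{l-1}/16$, let $A_l$ consist of the *even digits* and *odd digits*
$$iH_le_0\quad(i\text{ even}),\qquad iH_le_0+z+H_l^{1/2}f_l\quad(i\text{ odd},\ z\in Z_l).$$
The images of digits with different $i$ have distance $r\ge|i-i'|H_l$, and the digits themselves have distance at most $r+4H_l^{1/2}\le5\sqrt r$. Distinct digits with the same $i$ satisfy $r\ge\varepsilon_l$ and have distance at most $2\sqrt{\varepsilon_l}$. Lemma 5.2 therefore yields a compact set $K$ that is stable with respect to $15\sqrt t$.

Let $K_m\subset K$ consist of the points whose digits beyond level $m$ are even, and put $M=\bigcup_mK_m$. Each $K_m$ is a finite disjoint union of compact subsets of lines parallel to $e_0$, and is thus Lipschitz stable.

Consider the method that returns a point fitting the data within $\delta$, taken from $K_m$ with $m$ as small as possible, and otherwise from $K$. If there is no such point, it returns $0$. This method has both rates.

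*Contradiction.* Suppose that the critical point method has both rates too. Lemma 5.3 gives a relatively open $V\subset K$ on which (7) holds with $\sqrt\delta$. Choose $m$ with $V\cap K_m\ne\emptyset$. A second application gives a relatively open $V'\subset V\cap K_m$ on which (7) holds with $\delta$. We may use the same $n$ in both estimates. Choose $b\in V'$ with finitely many non-zero digits.

For large $l$, put $H=H_l$, $\alpha=\alpha(2H)$ and $\alpha'=\alpha(2\varepsilon_l)\le\alpha$. Let $Q$ be the orthogonal projection onto $e_0^\perp$, and let $\hat x$ minimize
$$\frac1{\alpha'}\big(\langle x-b,e_0\rangle-H\big)^2+\frac1\alpha\|FQ(x-b)\|^2+\mathcal R(x).$$
Since $\mathcal R(\hat x)\le\mathcal R(b+He_0)$, these minimizers are bounded independently of $l$. Write $\hat x=b+(H+\tau)e_0+w$ with $w\perp e_0$. Then
$$-\frac{2\tau}{\alpha'}e_0-\frac2\alpha F^*Fw\in\partial\mathcal R(\hat x).\tag{12}$$
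In particular, $|\tau|\le C\alpha'$.

By (12), the point $\hat x$ is critical for both $\mathcal T_\alpha(\cdot,y)$ and $\mathcal T_{\alpha'}(\cdot,y')$, where
$$y=F(b+te_0),\quad t=H+\tau-\frac{\alpha}{\alpha'}\tau,\qquad y'=F\Big(b+He_0+\Big(1-\frac{\alpha'}\alpha\Big)w\Big).$$

We have $|t|\le H+C\alpha=o(\varepsilon_{l-1})$. Hence, for large $l$, the data $y$ lie within $H$ of $F(b+a)$ for some even digit $a\in A_l$, and $b+a\in V'$. The linear estimate at noise level $2H$ gives $\|w\|\le2nH\le H^{3/4}$.

By maximality of $Z_l$, there is $z\in Z_l$ with $\|F((1-\alpha'/\alpha)w-z)\|<\varepsilon_l$. The point $x'=b+He_0+z+H^{1/2}f_l$ lies in $V$ and satisfies $\|Fx'-y'\|<2\varepsilon_l$. The square root estimate at noise level $2\varepsilon_l$ now yields
$$H^{1/2}-2H^{3/4}\le\|\hat x-x'\|\le n\sqrt2\,H^{3/4}.$$
This is false for large $l$. □

## 7. Conclusion

For compact injective operators on reflexive spaces, any one concave rate that is attainable on a set is attained there by all critical points of a suitable Tikhonov functional. The terms that achieve this are abstractly convex with respect to cones in the data space. On infinite-dimensional Hilbert spaces and with a priori parameter choices, weakly convex terms cannot replace them, since the linear rate then drops to the exponent $2/3$ in the worst case.

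The construction is an existence result. Evaluating $\mathcal R$ involves maximizations over the sets $K_n$, and Theorem 4.1 bounds the number of descent steps but not their cost. Non-compact operators, and lower bounds for a posteriori parameter choices, are not covered.
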